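\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\LL}{\mathbb L}
\newcommand{\oP}{\overline P}
\newcommand{\oeta}{\overline\eta}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Efficiency Limits of Dual Stochastic Natural Gradient Descent\\
\small{and a dimension-free comparison of joint and conditional Fisher information for naive Bayes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual stochastic natural gradient descent (DSNGD), due to S\'anchez-L\'opez and Cerquides \cite{dsngd}, fits a multinomial logistic regression with the Fisher metric of a generative model, evaluated along an auxiliary sequence. For one categorical feature it converges and has linear cost per iteration. We study how close it can come to Fisher efficiency. Throughout, the data follow the generative model, the learning rates are deterministic and satisfy the Robbins--Monro conditions, the auxiliary sequence has a non-random limit, and the iterates are not averaged.

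We find the best asymptotic risk over all such learning rates. When the auxiliary sequence is a consistent estimator, as recommended in \cite{dsngd}, we show that (i) DSNGD can be Fisher efficient on a whole family only if the features amount to one categorical variable, and (ii) on two-class categorical naive Bayes models with Bayes error at least $\eps$, its worst inefficiency factor is $\Theta(\eps^{-1}\log(1/\eps))$ as $\eps\to0$. The upper bound does not depend on the number of features, their alphabets or their rarest values.

No auxiliary sequence brings the worst case below order $1/\eps$, even with two binary features. With three classes the factor can be arbitrarily large, for every auxiliary sequence, while every two classes overlap by a fixed amount.
\end{abstract}

\section{Introduction}

Multinomial logistic regression (MLR) predicts a class $\Y\in\{1,\dots,s\}$, $s\ge2$, from features $\X\in\Omega$. Its parameter $\eta$ is chosen to minimize the risk $\LL(\eta)=\E_{\oP}[l(\eta,x,y)]$, where $l(\eta,x,y)=-\log P_\eta(y\mid x)$ and $\oP$ is the distribution of the data. On a stream of independent observations this is commonly done by an update
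\begin{equation}\label{eq:sgd}
\eta_{t+1}=\eta_t-\gamma_tM_t\nabla l(\eta_t,x_t,y_t).
\end{equation}
Amari \cite{amari} showed that if $M_t$ is the inverse Fisher information and $\gamma_t=1/t$, then the iterates are Fisher efficient whenever they converge. Their excess risk is then asymptotically $r/(2t)$ on average, where $r$ is the number of identifiable parameters.

That method is expensive and may diverge. S\'anchez-L\'opez and Cerquides \cite{dsngd} address both problems with dual stochastic natural gradient descent (DSNGD). It takes its metric from a generative model for the pair $(\X,\Y)$, and evaluates it along a convergent auxiliary sequence $\zeta_t$. For one categorical feature they prove convergence and linear cost per iteration. They propose other feature families and high-dimensional problems as the next applications.

However, the loss is conditional while the metric is joint, so Amari's theorem does not apply. Two questions follow.
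\begin{enumerate}
\item[i)] For which feature families can DSNGD be Fisher efficient?
\item[ii)] When it is not, how much is lost, and can the loss be removed by the choice of $\gamma_t$ and $\zeta_t$?
\end{enumerate}
We study them in the situation most favorable to DSNGD, where its generative model is exactly right and the algorithm may be tuned with knowledge of $\oP$. The results are asymptotic. They concern the iterates themselves, with deterministic Robbins--Monro learning rates and a non-random limit of $\zeta_t$.

For i), take $\zeta_t$ to be a consistent estimator, as recommended in \cite{dsngd}. Then the discrete case treated there is the only family on which DSNGD can be efficient at every target (Theorem~\ref{thm:rigid}). The normal, Poisson and exponential families are excluded.

For ii), we consider several categorical features that are independent given the class. This is the naive Bayes family, on which DSNGD still has linear cost. For two classes and Bayes error at least $\eps$, the recommended algorithm with its best learning rates has worst-case excess risk
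\[
\Theta\Big(\frac1\eps\log\frac1\eps\Big)\cdot\frac r{2t}
\]
(Corollary~\ref{cor:main}). Other auxiliary sequences can save at most the logarithm. With three classes, no bound in terms of the overlaps of pairs of classes exists (Theorem~\ref{thm:any}). A bound in terms of the mass common to all classes does exist (Theorem~\ref{thm:upper}).

The upper bound is an inequality between two Fisher informations, and it can be read without reference to DSNGD. In every two-class categorical naive Bayes model with Bayes error $\eps$, the asymptotic covariance matrix of logistic regression is at most $C\eps^{-1}\log(1/\eps)$ times that of naive Bayes, with $C$ an absolute constant.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:eff} reduces efficiency to an eigenvalue problem and answers i). Sections~\ref{sec:lower} and \ref{sec:upper} give the lower and upper bounds for ii).

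\section{Related work}\label{sec:related}

\subsection{Dual stochastic natural gradient descent}

The generative model of \cite{dsngd} is the linear exponential family (LEF)
\begin{equation}\label{eq:lef}
P_\eta(x,y)\propto\exp\big(S(y)^\intercal\alpha+T(x)^\intercal\beta_y\big)=\exp\big(\eta^\intercal\phi(x,y)\big),\qquad \eta=(\alpha,\beta),
\end{equation}
where $S(y)$ lists the indicators of the first $s-1$ classes. We assume that $T$ is minimal and that the natural parameter space is open. The expectation parameter is $\eta^*=\E_{P_\eta}\phi$, and the Fisher metric $G_\eta$ is the covariance matrix of $\phi$. The DSNGD update is
\begin{equation}\label{eq:dsngd}
\eta_{t+1}=\eta_t-\gamma_t\sum_{y}\big(P_{\eta_t}(y\mid x_t)-\mathbf 1_{y=y_t}\big)\,\nabla_{\zeta^*}\log P_{\zeta_t}(x_t,y).
\end{equation}
Any convergent $\zeta_t$ is allowed. The suggested choice is a maximum a posteriori (MAP) estimator of the joint distribution.

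\subsection{Generative and discriminative classifiers}

Efron \cite{efron} computed the efficiency of logistic regression relative to normal discriminant analysis, and found that it falls as the classes separate. O'Neill \cite{oneill} carried such calculations beyond the normal case. Liang and Jordan \cite{liang} showed in general that the generative estimator is asymptotically at least as good when its model is right. In our notation this is the bound $\lambda_r\le1$. Theorem~\ref{thm:upper} gives the reverse comparison uniformly over naive Bayes models, and we know of no earlier bound of that kind. Ng and Jordan \cite{ng} and Zheng et al.\ \cite{zheng} compare the two classifiers by a different criterion, the sample size needed to approach their limiting errors. Naive Bayes estimates were used to precondition logistic regression by Zaidi et al.\ \cite{zaidi}.

\subsection{Learning rates and asymptotic normality}

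It is classical that rates $c/t$ lose efficiency when the scaling matrix does not match the Hessian; see Toulis and Airoldi \cite{toulis}, and Vary et al.\ \cite{vary} for recent bounds for preconditioned methods. For least squares with condition number $\kappa$, Ge et al.\ \cite{ge} give instances on which general schedules lose a factor of order $\kappa/\log\kappa$ infinitely often. Theorem~\ref{thm:rates} is an exact result of this type for DSNGD. Such bounds concern one schedule that is run indefinitely. They do not cover schedules tuned to a known horizon, nor averaged iterates, which are asymptotically efficient even without preconditioning \cite{polyak}.

We use two published results. Here $\E_t$ denotes expectation given $\F_t$, which in our application is the information available before observation $t$.

\begin{theorem}[Robbins--Siegmund \cite{rs}]\label{thm:rs}
Let $U_t,A_t,B_t\ge0$ be $\F_t$-measurable, with $\E_tU_{t+1}\le U_t+A_t-B_t$. Almost surely on $\{\sum A_t<\infty\}$, $U_t$ converges and $\sum B_t<\infty$.
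\end{theorem}

\begin{theorem}[a case of Theorem 2.2 in Fabian \cite{fabian}]\label{thm:fabian}
Let $z_{t+1}=(I-\Gamma_t/t)z_t+\Psi_t\xi_t/t$, where $\Gamma_t,\Psi_t,\xi_{t-1}$ are $\F_t$-measurable. Assume that almost surely $\Gamma_t\to\diag(g_i)$ with all $g_i>1/2$, and $\Psi_t\to\diag(\psi_i)$. Assume also that $\E_t\xi_t=0$, that $\E_t\xi_t\xi_t^\intercal\to I$ almost surely, and that $\E_t\norm{\xi_t}^4$ is bounded by a constant. Then $\sqrt t\,z_t$ converges in law to $N\big(0,\diag(\psi_i^2/(2g_i-1))\big)$.
\end{theorem}

\section{The efficiency of DSNGD}\label{sec:eff}

From now on the target is $\oP=P_{\oeta}$, a member of the family \eqref{eq:lef}.

\subsection{Joint and conditional Fisher information}

Let $V$ be the space of functions spanned by $1$ and the coordinates of $T$. A parameter defines scores $a=(a_1,\dots,a_s)\in V^s$ by $a_y(x)=\eta^\intercal\phi(x,y)$. Adding the same $b\in V$ to all scores does not change the loss. The identifiable parameter therefore lies in
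\[
W=V^s/\{(b,\dots,b):b\in V\},\qquad r=\dim W=(s-1)\dim V.
\]
Define two positive definite quadratic forms on $W$:
\begin{equation}\label{eq:forms}
H(a)=\min_{b}\E_{\oP}\big(a_\Y(\X)-b(\X)\big)^2,\qquad
J_\zeta(a)=\min_{b\in V}\E_{P_\zeta}\big(a_\Y(\X)-b(\X)\big)^2 .
\end{equation}
The first minimum is over all functions, so $H(a)=\E\Var(a_\Y(\X)\mid\X)$. Thus $H$ is the conditional Fisher information. It is both the Hessian of $\LL$ and the covariance of $\nabla l$ at the optimum. We use the same letter for a form and for its matrix in a basis of $W$.

\begin{proposition}\label{prop:quot}
The image $w_t\in W$ of the DSNGD iterate satisfies
\[
w_{t+1}=w_t-\gamma_tJ_{\zeta_t}^{-1}\nabla l(w_t,x_t,y_t).
\]
\end{proposition}

\begin{proof}
The chain rule gives $\nabla_{\zeta^*}\log P_\zeta(x,y)=G_\zeta^{-1}(\phi(x,y)-\zeta^*)$. The coefficients in \eqref{eq:dsngd} add up to zero, so $\zeta^*$ cancels and \eqref{eq:dsngd} is \eqref{eq:sgd} with $M_t=G_{\zeta_t}^{-1}$. If $\Pi$ is the quotient map onto $W$, the scaling matrix on $W$ is $\Pi G_{\zeta_t}^{-1}\Pi^\intercal$. Its inverse is the matrix of $w\mapsto\min\{\eta^\intercal G_{\zeta_t}\eta:\Pi\eta=w\}$. This form is $J_{\zeta_t}$, because $\eta^\intercal G_\zeta\eta=\Var_{P_\zeta}a_\Y(\X)$ and $V$ contains the constants.
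\end{proof}

Let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of $J_\zeta^{-1}H$. Write $\overline\lambda$ for their mean and $\kappa=\lambda_r/\lambda_1$ for the condition number.

A \emph{contrast} is a linear functional on $W$. It has the form $\ell(a)=\sum_y\ell_y(a_y)$, where the $\ell_y$ are functionals on $V$ with sum zero. Set $H^*(\ell)=\sup_a\ell(a)^2/H(a)$, and define $J_\zeta^*$ in the same way. Each of the ratios $H/J_\zeta$ and $J_\zeta^*/H^*$ has minimum $\lambda_1$ and maximum $\lambda_r$.

\subsection{The best learning rates}

\begin{definition}
A run of DSNGD from a fixed $\eta_1$ is \emph{admissible, with limit $\zeta$}, if the $\gamma_t>0$ are deterministic with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, and $\zeta_t$ is $\F_t$-measurable and converges almost surely to a non-random natural parameter $\zeta$. Its \emph{inefficiency factor} is
\[
\C=\frac2r\,\sup_{K>0}\ \limsup_{t\to\infty}\ \E\min\big\{K,\ t\,(\LL(\eta_t)-\LL(\oeta))\big\}.
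\]
\end{definition}

A Fisher efficient estimator has $\C=1$. The truncation ensures that a large value is not caused by events of vanishing probability. Every lower bound on $\C$ also holds without it. The MAP sequence is consistent, so its limit is $\zeta=\oeta$.

\begin{theorem}\label{thm:rates}
Every admissible run with limit $\zeta$ satisfies
\begin{equation}\label{eq:I}
\C\ \ge\ I(\oP,\zeta):=\min_{c>1/(2\lambda_1)}\ \frac1r\sum_{i=1}^r\frac{c^2\lambda_i^2}{2c\lambda_i-1}.
\end{equation}
For $\gamma_t=c/t$ with $c>1/(2\lambda_1)$, $\C$ equals the expression being minimized. In particular the bound is attained.
\end{theorem}

The learning rates need not be monotone or regular. The proof is in Appendix~\ref{app:rates}. For $u>1/2$ we have $u^2/(2u-1)\ge\max\{1,u/2\}$, and the value $1$ occurs only at $u=1$. For $u\ge1$ we have $u^2/(2u-1)\le u$. Hence $I\ge1$, with equality exactly when $\kappa=1$, and
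\begin{equation}\label{eq:sandwich}
\frac{\kappa}{4r}\le\frac{\overline\lambda}{4\lambda_1}\le I(\oP,\zeta)\le\frac{\overline\lambda}{\lambda_1}\le\kappa .
\end{equation}

\subsection{Fisher efficient families}

Call the family \emph{saturated} if, up to a null set, $T$ takes finitely many values and $V$ contains every function of $T$. After a change of coordinates, this is the discrete case of \cite{dsngd}.

\begin{theorem}\label{thm:rigid}
$I(P_{\oeta},\oeta)=1$ for every $\oeta$ if and only if the family is saturated.
\end{theorem}

The proof, in Appendix~\ref{app:rigid}, shows that efficiency at targets close to independence forces $V$ to be closed under products.

\section{Lower bounds for naive Bayes features}\label{sec:lower}

Let $\Omega=\Omega_1\times\dots\times\Omega_d$ with each $\Omega_i$ finite, and let $V$ consist of the additive functions $\sum_if_i(x_i)$. The family \eqref{eq:lef} is then the set of naive Bayes distributions
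\[
P(x,y)=\pi_y\prod_ip_{y,i}(x_i)
\]
with positive entries. The gradient in \eqref{eq:dsngd} splits over the features, so Proposition~4 of \cite{dsngd} still gives linear cost. The \emph{overlap} of the target is $\sum_x\min_y\oP(x,y)$. It is at most $1/2$, and for two classes it is the Bayes error.

We need three formulas. First, for two classes and $a=(v,0)$,
\begin{equation}\label{eq:Htwo}
H(a)=\sum_xv(x)^2\frac{\oP(x,1)\oP(x,2)}{\oP(x,1)+\oP(x,2)}\le\sum_xv(x)^2\min_y\oP(x,y).
\end{equation}
Second, suppose that $\ell(a)=\sum_{x,y}e_y(x)a_y(x)$ with $\sum_ye_y(x)=0$ for every $x$. Subtracting any function $b$ from all the scores leaves this sum unchanged. By Cauchy--Schwarz,
\begin{equation}\label{eq:Hdual}
H^*(\ell)\le\sum_{x,y}\frac{e_y(x)^2}{\oP(x,y)} .
\end{equation}
Third, $\ell_y$ is determined by its mass $m_y=\ell_y(1)$ and its marginals $\rho_{y,i}(v)=\ell_y(\mathbf 1_{x_i=v})$. Let $\pi_y,p_{y,i}$ describe $P_\zeta$, and put $g_{y,i}=\rho_{y,i}/p_{y,i}-m_y$, which has mean zero under $p_{y,i}$. By \eqref{eq:forms}, $J_\zeta^*(\ell)$ is the supremum of $\ell(a)^2/\E_{P_\zeta}[a_\Y(\X)^2]$ over $V^s$. Constants and centered functions of different features are orthogonal within each class, so
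\begin{equation}\label{eq:Jdual}
J_\zeta^*(\ell)=\sum_y\frac{m_y^2+\Gamma_y}{\pi_y},\qquad \Gamma_y=\sum_i\sum_{v\in\Omega_i}p_{y,i}(v)\,g_{y,i}(v)^2 .
\end{equation}

\subsection{Examples for every auxiliary sequence}

\begin{theorem}\label{thm:any}
\leavevmode
\begin{enumerate}
\item[(a)] For $0<\eps\le1/2$ there is a naive Bayes target with two classes, two binary features and Bayes error $\eps$ such that, for every $\zeta$,
\[
\kappa\ge\frac1{4\eps},\qquad I(\oP,\zeta)\ge\frac1{48\eps}.
\]
\item[(b)] For $0<\eps\le1/3$ there is a naive Bayes target with three classes, two ternary features and overlap $\eps$ such that $\sum_x\min\{\oP(x,y),\oP(x,z)\}\ge1/27$ for all classes $y,z$ and, for every $\zeta$,
\[
\kappa\ge\frac1{36\eps},\qquad I(\oP,\zeta)\ge\frac1{1440\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $a_y(x)=a_{y,1}(x_1)+a_{y,2}(x_2)$. In each part we choose contrasts $\ell^{(1)},\ell^{(2)}$ with zero masses, where $\ell^{(i)}$ has non-zero marginals only on feature $i$. Let $\ell^\pm=\ell^{(1)}\pm\ell^{(2)}$. Equation~\eqref{eq:Jdual} gives $J_\zeta^*(\ell^+)=J_\zeta^*(\ell^-)$ for every $\zeta$. Therefore
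\begin{equation}\label{eq:reflect}
\kappa\ge\max\Big\{\frac{H^*(\ell^+)}{H^*(\ell^-)},\frac{H^*(\ell^-)}{H^*(\ell^+)}\Big\},
\end{equation}
and the right side does not involve $\zeta$.

(a) Take equally likely classes. Each feature in $\{0,1\}$ equals $1$ with probability $\eps$ in class $1$, and with probability $1-\eps$ in class $2$. The Bayes error is $\eps^2+\eps(1-\eps)=\eps$. Let $v=a_1-a_2$, and let $\ell^{(i)}(a)$ be the coefficient of $x_i$ in $v$.

Since $\ell^-(a)=v(1,0)-v(0,1)$, equation~\eqref{eq:Hdual} gives $H^*(\ell^-)\le8/(\eps(1-\eps))\le16/\eps$. For $a=(x_1+x_2-1,0)$ we have $\ell^+(a)=2$, and $H(a)\le\eps^2$ by \eqref{eq:Htwo}. So $H^*(\ell^+)\ge4/\eps^2$. Apply \eqref{eq:reflect}, and then \eqref{eq:sandwich} with $r=3$.

(b) Let the classes and the feature values lie in $\mathbb Z/3\mathbb Z$, with equally likely classes. In class $y$, each feature equals $y$ with probability $\eps$, and takes each other value with probability $(1-\eps)/2$. The overlap is $\eps^2+\eps(1-\eps)=\eps$. Also $\oP((w,w),y)\ge1/27$ whenever $w\ne y$. Choosing $w\notin\{y,z\}$ proves the claim about pairs. Let
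\[
\ell^{(i)}(a)=\sum_y\big(a_{y,i}(y+1)-a_{y,i}(y-1)\big).
\]
Then $\ell^+(a)=\sum_y\big(a_y(y+1,y+1)-a_y(y-1,y-1)\big)$. Each diagonal point occurs once with each sign, so \eqref{eq:Hdual} gives $H^*(\ell^+)\le6\cdot27$.

Now take $a_y(x)=\mathbf 1_{x_1=y+1}-\mathbf 1_{x_2=y+1}$, for which $\ell^-(a)=6$. On the diagonal all these scores vanish, and we set $b=0$. Off the diagonal set $b(x)=a_w(x)$, where $w$ is the class outside $\{x_1,x_2\}$. Then $|a_y(x)-b(x)|\le2$, and this difference is zero unless $y\in\{x_1,x_2\}$, an event of probability at most $2\eps$. Hence $H(a)\le8\eps$ and $H^*(\ell^-)\ge9/(2\eps)$. Apply \eqref{eq:reflect}, and then \eqref{eq:sandwich} with $r=10$.
\end{proof}

In (b), the classes are confused almost only where the two features agree. The conditional likelihood can therefore barely separate the effects of the two features, whereas every naive Bayes metric treats them as orthogonal.

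\subsection{An example for the recommended auxiliary sequence}

For $\zeta=\oeta$ a further logarithm is lost.

\begin{theorem}\label{thm:log}
For all sufficiently small $\eps>0$ there is a two-class naive Bayes target with Bayes error at least $\eps$ and
\[
I(\oP,\oeta)\ge\frac{\log(1/\eps)}{528\,\eps}.
\]
\end{theorem}

Many weak binary features imitate two normal classes and produce one eigenvalue of order at most $\eps/\log(1/\eps)$. One more feature, with many rare values, keeps half of the eigenvalues above $1/2$. The details are in Appendix~\ref{app:log}.

\section{A dimension-free upper bound}\label{sec:upper}

In this section $\zeta=\oeta$, and $C$ denotes absolute constants.

\begin{theorem}\label{thm:upper}
Let $\oP$ be a naive Bayes target with overlap $\eps$ and any number of categorical features. Then $1/\Lambda\le\lambda_1\le\lambda_r\le1$, where
\[
\Lambda=\frac{C\log(1/\eps)}{\eps}\quad\text{if }s=2,\qquad
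\Lambda=\frac{Cs^3\log^2(1/\eps)}{\eps}\quad\text{if }s\ge3 .
\]
Consequently, DSNGD with the MAP sequence and $\gamma_t=\Lambda/t$ has $\C\le\Lambda$.
\end{theorem}

The matrices $H^{-1}$ and $J_{\oeta}^{-1}$ are the asymptotic covariances of the conditional and the joint maximum likelihood estimators of $w$. The theorem therefore contains the comparison announced in the introduction. Together with Theorem~\ref{thm:log} it gives the exact order for two classes.

\begin{corollary}\label{cor:main}
The supremum of $I(\oP,\oeta)$ over all two-class categorical naive Bayes targets with Bayes error at least $\eps$ is $\Theta(\eps^{-1}\log(1/\eps))$ as $\eps\to0$. The same holds for $\kappa$.
\end{corollary}

\subsection{Smoothness of the common mass}

To use \eqref{eq:Hdual} we need signed measures with prescribed marginals that are small relative to all classes at once. We build them from
\[
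\nu(x)=\Big(\sum_y\frac1{\oP(x,y)}\Big)^{-1},\qquad |\nu|=\sum_x\nu(x)\ge\frac\eps s .
\]
Fix a class $y$. Expectations and $L^2$ norms now refer to the product distribution $\prod_ip_{y,i}$. Let $E_i$ average over $x_i$, and let $D_i=\mathrm{Id}-E_i$. These are the commuting orthogonal projections of the Hoeffding--Efron--Stein decomposition \cite[Chapter 8]{odonnell}. Put
\[
f(x)=\frac{\nu(x)}{\oP(x,y)}\in(0,1],\qquad
\Delta_i=\sum_z\sum_{v\in\Omega_i}\Big(\sqrt{p_{z,i}(v)}-\sqrt{p_{y,i}(v)}\Big)^2,\qquad \Delta=\sum_i\Delta_i .
\]

\begin{proposition}\label{prop:infl}
We have $\Delta\le2s\log(1/\eps)$. For all $i$, and all $j\ne i$,
\[
\norm{D_if}^2\le C\Delta_i\,\E f,\qquad \norm{D_iD_jf}^2\le C\Delta_i\Delta_j\,\E f .
\]
\end{proposition}

The proof is in Appendix~\ref{app:infl}.

\subsection{Proving the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Equation~\eqref{eq:forms} gives $H\le J_{\oeta}$, so $\lambda_r\le1$. Once $\lambda_1\ge1/\Lambda$ is known, the claim about $\C$ follows from Theorem~\ref{thm:rates}, since $1\le\Lambda\lambda_i\le\Lambda$. It remains to show that $H^*(\ell)\le\Lambda J_{\oeta}^*(\ell)$ for every contrast $\ell$.

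Let $\nu_{-i}$ be the sum of $\nu$ over $x_i$, and define
\begin{equation}\label{eq:ext}
e_y(x)=\frac1{|\nu|}\Big(\sum_{i=1}^d\rho_{y,i}(x_i)\,\nu_{-i}(x)-(d-1)\,m_y\,\nu(x)\Big).
\end{equation}
In the $j$-th marginal of $e_y$, the term $i=j$ contributes $\rho_{y,j}$, and the other $d-1$ terms cancel the last one. So $e_y$ represents $\ell_y$. The map $\ell_y\mapsto e_y$ is linear and is the same for all classes, so $\sum_ye_y=0$. Thus \eqref{eq:Hdual} applies.

Fix $y$ and write $g_i=g_{y,i}$. Dividing \eqref{eq:ext} by $\oP(x,y)$ gives
\begin{equation}\label{eq:density}
\frac{e_y(x)}{\oP(x,y)}=\frac1{|\nu|}\Big(\sum_ig_i\,E_if+m_y\Big(f-\sum_iD_if\Big)\Big).
\end{equation}
We have $\norm f^2\le\E f$. By Proposition~\ref{prop:infl},
\begin{equation}\label{eq:number}
\Big\lVert\sum_iD_if\Big\rVert^2=\sum_i\norm{D_if}^2+\sum_{i\ne j}\norm{D_iD_jf}^2\le C(\Delta+\Delta^2)\,\E f .
\end{equation}

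The first sum in \eqref{eq:density} is estimated as in the $L^2$ bound for the divergence in Malliavin calculus \cite[Section 1.3]{nualart}. Its diagonal terms are $\norm{g_i}^2\norm{E_if}^2\le\norm{g_i}^2\norm f^2$. For $i\ne j$, the function $g_jE_if$ does not depend on $x_i$, and $g_iE_jf$ does not depend on $x_j$. They are therefore independent given the other coordinates, and
\[
\E\big[(g_jE_if)(g_iE_jf)\big]=\E\big[E_iE_j(g_jf)\cdot E_iE_j(g_if)\big]\le\norm{E_j(g_jf)}\,\norm{E_i(g_if)} .
\]
Since $g_i$ is centered, $\norm{E_i(g_if)}=\norm{E_i(g_iD_if)}\le\norm{g_i}\norm{D_if}$. Summing and using Cauchy--Schwarz,
\begin{equation}\label{eq:creation}
\Big\lVert\sum_ig_iE_if\Big\rVert^2\le\Gamma_y\Big(\norm f^2+\sum_i\norm{D_if}^2\Big)\le C\,\Gamma_y(1+\Delta)\,\E f .
\end{equation}
Because $\pi_y\E f=|\nu|$, equations \eqref{eq:density}--\eqref{eq:creation} give
\begin{equation}\label{eq:perclass}
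\sum_x\frac{e_y(x)^2}{\oP(x,y)}\le\frac C{|\nu|}\Big((1+\Delta)\Gamma_y+(1+\Delta)^2m_y^2\Big).
\end{equation}
By \eqref{eq:Jdual}, $\sum_y(m_y^2+\Gamma_y)\le J_{\oeta}^*(\ell)$. Summing \eqref{eq:perclass} over $y$, with $|\nu|\ge\eps/s$ and $1+\Delta\le Cs\log(1/\eps)$, proves the case $s\ge3$.

For $s=2$ one factor $1+\Delta$ can be saved. Here $\Delta$ is the same for both classes and $\ell_2=-\ell_1$. The identity $\rho_{1,i}+\rho_{2,i}=0$ reads
\[
m_1(p_{2,i}-p_{1,i})=g_{1,i}\,p_{1,i}+g_{2,i}\,p_{2,i}.
\]
By Cauchy--Schwarz, at every value of feature $i$,
\[
m_1^2\big(\sqrt{p_{1,i}}-\sqrt{p_{2,i}}\big)^2\le m_1^2\,\frac{(p_{1,i}-p_{2,i})^2}{p_{1,i}+p_{2,i}}\le g_{1,i}^2\,p_{1,i}+g_{2,i}^2\,p_{2,i}.
\]
Summing gives $m_y^2\Delta\le\Gamma_1+\Gamma_2$ for $y=1,2$. So \eqref{eq:perclass} yields $H^*(\ell)\le C(1+\Delta)J_{\oeta}^*(\ell)/\eps$, as required.
\end{proof}

\section{Conclusion and future work}

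With a consistent auxiliary sequence, the guarantees of \cite{dsngd} can be strengthened to Fisher efficiency on a whole family only in the saturated case. On two-class naive Bayes models, the worst-case price of the joint metric has order $\eps^{-1}\log(1/\eps)$. It can be large when the classes are well separated, but it stays bounded as features are added at a given Bayes error. This gives qualified support to the use of DSNGD in high dimension.

Two logarithmic gaps remain. If $\zeta$ is optimized for each two-class target, the worst case lies between the orders $\eps^{-1}$ and $\eps^{-1}\log(1/\eps)$. For three or more classes we have not determined the power of the logarithm or the dependence on $s$. It would also be of interest to use Theorem~\ref{thm:upper} for finite-sample bounds on averaged DSNGD.

\begin{appendices}
\appendixpage

\section{Proof of Theorem \ref{thm:rates}}\label{app:rates}

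\begin{proof}
Choose coordinates $z$ on $W$, centered at the optimum, in which $H$ is the identity and $B=J_\zeta^{-1}=\diag(\lambda_i)$. Let $B_t=J_{\zeta_t}^{-1}$, so that $B_t\to B$ almost surely. Uniformly in $z$, the gradient and the Hessian of $l$ are bounded by constant multiples of $1+\norm{T(x)}$ and of its square. These have all moments under $\oP$.

\emph{Step 1: convergence.} Taylor's formula and Proposition~\ref{prop:quot} give, for a constant $K_0$,
\[
\E_t\LL(z_{t+1})\le\LL(z_t)-\gamma_t\nabla\LL(z_t)^\intercal B_t\nabla\LL(z_t)+K_0\gamma_t^2\norm{B_t}^2 .
\]
By Theorem~\ref{thm:rs}, almost surely $\LL(z_t)$ converges and $\liminf\norm{\nabla\LL(z_t)}=0$. The risk is convex with positive definite Hessian at its minimum. Hence $z_t\to0$, and
\begin{equation}\label{eq:quad}
\LL(z_t)-\LL(0)=\big(\tfrac12+o(1)\big)\norm{z_t}^2\quad\text{almost surely.}
\end{equation}
Write the update as
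\begin{equation}\label{eq:rec}
z_{t+1}=z_t-\gamma_t(A_tz_t+B_t\xi_t),
\end{equation}
where $A_t=B_t\int_0^1\nabla^2\LL(uz_t)\,du\to B$ and $\xi_t=\nabla l(z_t,x_t,y_t)-\nabla\LL(z_t)$. The vectors $\xi_t^0=\nabla l(0,x_t,y_t)$ are independent and identically distributed, with mean zero and identity covariance. Also $\E_t\norm{\xi_t-\xi_t^0}^2=O(\norm{z_t}^2)\to0$. For $\gamma_t=c/t$ with $2c\lambda_1>1$, Theorem~\ref{thm:fabian} and \eqref{eq:quad} give the stated value of $\C$.

For the lower bound we may assume $\C<\infty$. By \eqref{eq:quad}, $\sqrt t\,z_t$ is then tight, and each of its subsequential limits in law $Z$ satisfies
\begin{equation}\label{eq:limit}
\E\norm Z^2\le r\C .
\end{equation}

\emph{Step 2: linearization on a window.} Let $\tau_n=\sum_{t<n}\gamma_t$ and fix $h>0$. For large $n$, let $m=m(n)$ be the largest index with $\tau_n-\tau_m\ge h$. Then $m\to\infty$ and $\tau_n-\tau_m\to h$. Sums over $t$ in this step and the next run over $m\le t<n$. Put $\sigma_n^2=\sum_t\gamma_t^2$. Cauchy--Schwarz gives $n\sigma_n^2\ge h^2$, so $z_n=O_P(\sigma_n)$.

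We use the following fact. If martingale differences $\omega_t$ satisfy $\E_t\norm{\omega_t}^2=O(1)$ almost surely, then the partial sums of $\sum_t\gamma_t\omega_t$ are uniformly $O_P(\sigma_n)$. If $\E_t\norm{\omega_t}^2\to0$, they are uniformly $o_P(\sigma_n)$. The same holds after inserting bounded deterministic matrices. To see this, apply Doob's inequality to $\omega_t\mathbf 1\{\E_t\norm{\omega_t}^2\le K\}$, with $K$ large in the first case and small in the second.

Sum \eqref{eq:rec} backwards from $n$. The noise contributes $O_P(\sigma_n)$. With probability tending to one, $\norm{A_t}\le2\lambda_r$ throughout the window. Since $\gamma_t\to0$ and $\sum_t\gamma_t$ is bounded, Gronwall's inequality gives $\max_{m\le t\le n}\norm{z_t}=O_P(\sigma_n)$.

Let $\Phi_t=\prod_{t\le u<n}(I-\gamma_uB)$ and $N_n=-\sum_t\gamma_t\Phi_{t+1}B\xi_t^0$. Solving \eqref{eq:rec} forwards,
\begin{align*}
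z_n&=\Phi_mz_m+N_n-\sum_t\gamma_t\Phi_{t+1}\big[(A_t-B)z_t+(B_t\xi_t-B\xi_t^0)\big]\\
&=\Phi_mz_m+N_n+o_P(\sigma_n).
\end{align*}

\emph{Step 3: the noise of a window cannot be cancelled.} The vector $N_n$ is centered and independent of $z_m$. The fourth moments of $N_n/\sigma_n$ are bounded. With $\chi(u)=\sum_i\lambda_i^2e^{-2\lambda_iu}$,
\begin{equation}\label{eq:var}
\E\norm{N_n}^2=(1+o(1))\sum_t\gamma_t^2\,\chi(\tau_n-\tau_t).
\end{equation}
By Step 2, $\Phi_mz_m/\sigma_n$ is tight. So every subsequence has a further one along which $n\sigma_n^2\to\theta\in[h^2,\infty]$ and $(\Phi_mz_m,N_n)/\sigma_n$ converges in law to an independent pair $(X,N)$. Along it, $z_n/\sigma_n$ converges in law to $X+N$. The fourth moment bound shows that $N$ is centered and that
\[
\E\norm{X+N}^2\ge\E\norm N^2=\lim\E\norm{N_n}^2/\sigma_n^2\ge\chi(h)>0 .
\]
If $\theta=\infty$, tightness of $\sqrt n\,z_n$ would force $X+N=0$. Hence $\theta<\infty$, and \eqref{eq:limit} gives $\theta\,\E\norm N^2\le r\C$. We conclude that, for every $h$,
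\begin{equation}\label{eq:window}
\limsup_n\ n\,\E\norm{N_n}^2\le r\C .
\end{equation}

\emph{Step 4: averaging over windows.} Let $\hat t$ be the piecewise linear function with $\hat t(\tau_t)=t$. Its slope on $(\tau_t,\tau_{t+1})$ is $1/\gamma_t$. Put $g=\log\hat t$ and
\[
F_h(\tau)=\hat t(\tau)\int_0^h\frac{\chi(u)}{\hat t\,'(\tau-u)}\,du=\int_0^h\chi(u)\,\frac{e^{g(\tau)-g(\tau-u)}}{g'(\tau-u)}\,du .
\]
For large $\tau\in(\tau_{n-1},\tau_n]$, the interval $[\tau-h,\tau]$ lies inside the window of length $h+1$ that ends at $n$. So \eqref{eq:var} and \eqref{eq:window} give $\limsup_{\tau\to\infty}F_h(\tau)\le r\C$ for every $h$.

Cauchy--Schwarz on $[h,2h]$ gives $F_{2h}(\tau)\ge\chi(2h)\,h^2\,\hat t(\tau)/\hat t(\tau-h)$. Thus $g(\tau)-g(\tau-h)$ is bounded as $\tau\to\infty$, for each $h$. In particular there is a sequence $L\to\infty$ along which $g(L)/L\to\beta\in[0,\infty)$.

Fix $u\in[0,h]$ and average over $\tau\in[h,L]$. By the bound on the increments of $g$, the average of $g(\tau)-g(\tau-u)$ tends to $\beta u$, and the average of $g'(\tau-u)$ tends to $\beta$. The function $(p,q)\mapsto e^p/q$ is convex for $q>0$. Jensen's inequality and Fatou's lemma therefore show that $\beta>0$ and
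\[
r\C\ge\frac1\beta\int_0^h\chi(u)\,e^{\beta u}\,du .
\]
The number $\beta$ does not depend on $h$. Letting $h\to\infty$ shows that $\beta<2\lambda_1$ and
\[
r\C\ge\sum_i\frac{\lambda_i^2}{\beta(2\lambda_i-\beta)} .
\]
This is the sum in \eqref{eq:I} with $c=1/\beta$. That sum tends to infinity at both ends of the range of $c$, so its minimum is attained.
\end{proof}

\section{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}

\begin{proof}
Write $J=J_{\oeta}$. By \eqref{eq:forms} and orthogonality of conditional expectation,
\begin{equation}\label{eq:gap}
J(a)-H(a)=\operatorname{dist}\big(\E[a_\Y(\X)\mid\X],\,V\big)^2,
\end{equation}
with the distance taken in $L^2(\oP)$. The conditional expectation is a function of $T$. In a saturated family it lies in $V$, so $J=H$ and $I=1$.

Conversely, suppose that $I=1$ at every target. At each target, $(J-H)/H$ is then constant on $W\setminus\{0\}$. Let $P_0$ be a member of the family with $\alpha=0$ and all $\beta_y$ equal. Fix $f,v\in V$ with $v\ne0$. For small $u$, the distribution $P_u\propto P_0\exp(uf(x)\mathbf 1_{y=1})$ is in the family, and the moments of $T$ under it are continuous in $u$. With $c_s=(s-1)/s^2$,
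\[
q_u(x):=P_u(\Y=1\mid x)=\frac1s+c_su\,f(x)+O\big(u^2f(x)^2\big)
\]
uniformly in $x$. Take $P_u$ as the target and $a=(v,0,\dots,0)$. As $u\to0$, we have $H(a)\to c_s\E_{P_0}v^2>0$. By \eqref{eq:gap},
\[
\sqrt{J(a)-H(a)}=\operatorname{dist}_{P_u}(q_uv,V)=c_s|u|\operatorname{dist}_{P_0}(fv,V)+o(u).
\]
For $v=1$ this is $o(u)$, because $f\in V$. Since $(J-H)/H$ does not depend on $a$, it is $o(u)$ for every $v$. Hence $fv\in V$, up to a null set.

So $V$ is a finite-dimensional algebra. Each coordinate of $T$ then satisfies a polynomial equation almost everywhere, and so takes finitely many values. Every function of $T$ is now a polynomial in $T$, and belongs to $V$.
\end{proof}

\section{Proof of Theorem \ref{thm:log}}\label{app:log}

\begin{proof}
Let $\varphi$ be the standard normal density, and choose $\theta$ with $\int_\theta^\infty\varphi=2\eps$. For small $\eps$, the usual tail estimates give $\theta^2\ge\log(1/\eps)$ and $\varphi(\theta)\le4\theta\eps$.

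\emph{One small eigenvalue.} Take two equally likely classes and $d>\theta^2$ features in $\{-1,1\}$. Each feature has mean $\theta/\sqrt d$ in class $1$ and mean $-\theta/\sqrt d$ in class $2$. Call the class distributions $Q_1,Q_2$. Let $U=d^{-1/2}\sum_ix_i$ and $a=(U,0)$.

An additive function has the same variance in both classes. Hence
\begin{equation}\label{eq:JU}
J_{\oeta}(a)\ge\min_{b\in V}\tfrac12\big(\Var_{Q_1}(U-b)+\Var_{Q_1}b\big)\ge\tfrac14\Var_{Q_1}U=\tfrac14(1-\theta^2/d).
\end{equation}
As $d\to\infty$, the law of $U$ tends to $N(\pm\theta,1)$ in the two classes. The log-odds equal $2\theta_dU$ with $\theta_d\to\theta$. Write $q=\oP(\Y=1\mid x)$. Both $\min\{q,1-q\}$ and $q(1-q)U^2$ converge uniformly to bounded continuous functions of $U$. So the Bayes error tends to $2\eps$, and the normal version of \eqref{eq:Htwo} gives
\[
\lim_{d\to\infty}H(a)\le\int_0^\infty u^2\varphi(u+\theta)\,du\le\frac{2\varphi(\theta)}{\theta^3}\le\frac{8\eps}{\log(1/\eps)} .
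\]
Fix $d$ so large that the Bayes error exceeds $\eps$ and $H(a)$, divided by the right side of \eqref{eq:JU}, is less than $33\eps/\log(1/\eps)$.

\emph{Many large eigenvalues.} Let $n=d+1$, and add a feature $x_0\in\{0,\dots,n\}$ that is independent of the others given the class. Each value $v\ge1$ has probability $\delta$ in class $1$ and $\delta^2$ in class $2$. Now $r=2n$.

The bound $J_{\oeta}(a)\ge\frac14(1-\theta^2/d)$ persists, because a term of $b$ that depends on $x_0$ can only increase the variances. As $\delta\to0$, the Bayes error and $H(a)$ tend to their previous values. For small $\delta$, the Bayes error thus exceeds $\eps$ and $\lambda_1\le33\eps/\log(1/\eps)$.

Consider the $n$-dimensional space of scores $a'=(\sum_{v\ge1}c_v\mathbf 1_{x_0=v},\,0)$. Taking $b=a'_1$ in \eqref{eq:forms}, and using \eqref{eq:Htwo},
\[
J_{\oeta}(a')\le\frac{\delta^2}2\sum_vc_v^2,\qquad
H(a')=\frac{\delta^2}2\sum_vc_v^2\,\sum_x\frac{Q_1(x)Q_2(x)}{Q_1(x)+\delta Q_2(x)} .
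\]
The last sum tends to $1$ as $\delta\to0$. By the min-max principle, at least $n$ eigenvalues exceed $1/2$ for small $\delta$. Thus $\overline\lambda\ge1/4$, and \eqref{eq:sandwich} finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:infl}}\label{app:infl}

\begin{proof}
For a class $z$ let $b_i=\sum_v\sqrt{p_{z,i}(v)p_{y,i}(v)}$. Then
\[
\prod_ib_i=\sum_x\sqrt{\oP(x\mid z)\,\oP(x\mid y)}\ge\eps .
\]
The contribution of $z$ to $\Delta$ is $2\sum_i(1-b_i)\le-2\log\prod_ib_i\le2\log(1/\eps)$. This proves the first claim.

Fix all coordinates except $x_i$ and $x_j$. Put $R_z=p_{z,i}(x_i)/p_{y,i}(x_i)$ and $R'_z=p_{z,j}(x_j)/p_{y,j}(x_j)$. If $d=1$, take $R'$ to be the all-ones vector $\mathbf 1$. Then
\[
f=F(R,R'):=\Big(\sum_z\frac{A_z}{R_zR'_z}\Big)^{-1},
\]
where the $A_z>0$ depend only on the fixed coordinates, and $A_y=R_y=R'_y=1$. All values of $F$ below therefore lie in $(0,1]$.

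Let $\omega=\max_z|R_z-1|$ and $\omega'=\max_z|R'_z-1|$, and set $\psi(u)=\min\{u,u^2\}$. Treating $u\le2$ and $u\ge2$ separately shows that $\psi(|u-1|)\le6(\sqrt u-1)^2$. Hence
\begin{equation}\label{eq:psi}
E_i\psi(\omega)\le6\Delta_i,\qquad E_j\psi(\omega')\le6\Delta_j .
\end{equation}

\emph{First differences.} We have
\begin{equation}\label{eq:ratio}
(1-\omega)F(\mathbf 1,R')\le F(R,R')\le(1+\omega)F(\mathbf 1,R'),
\end{equation}
and likewise in the second argument. So $|F(R,R')-F(\mathbf 1,R')|\le\min\{1,\omega F(\mathbf 1,R')\}$, which gives
\begin{equation}\label{eq:first}
\big(F(R,R')-F(\mathbf 1,R')\big)^2\le\psi(\omega)\,F(\mathbf 1,R').
\end{equation}
Thus $E_i[(D_if)^2]\le6\Delta_iF(\mathbf 1,R')$.

If $\Delta_i\le1/48$, then \eqref{eq:psi} and Markov's inequality show that $\omega\le1/2$ with probability at least $1/2$. By \eqref{eq:ratio}, $E_if\ge F(\mathbf 1,R')/4$, and so $\norm{D_if}^2\le24\Delta_i\E f$. If $\Delta_i>1/48$, then $\norm{D_if}^2\le\norm f^2\le48\Delta_i\E f$.

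\emph{Second differences.} Let $\Theta=F(R,R')-F(\mathbf 1,R')-F(R,\mathbf 1)+F(\mathbf 1,\mathbf 1)$. We claim that
\begin{equation}\label{eq:second}
\Theta^2\le729\,\psi(\omega)\psi(\omega')\,F(\mathbf 1,\mathbf 1).
\end{equation}
If $\omega'>1/2$, two applications of \eqref{eq:first} give
\[
\Theta^2\le2\psi(\omega)\big(F(\mathbf 1,R')+F(\mathbf 1,\mathbf 1)\big)\le2(2+\omega')\,\psi(\omega)F(\mathbf 1,\mathbf 1),
\]
and $2+\omega'\le10\psi(\omega')$. The case $\omega>1/2$ is symmetric.

If $\omega,\omega'\le1/2$, let $\widetilde F(u,v)=F(R^u,(R')^v)$ on $[0,1]^2$, with powers taken entrywise. Let $\langle\cdot\rangle$ denote the average over $z$ with weights proportional to $A_zR_z^{-u}(R'_z)^{-v}$. Then
\[
\partial_u\partial_v\widetilde F=\widetilde F\cdot\big(2\langle\log R\rangle\langle\log R'\rangle-\langle\log R\,\log R'\rangle\big).
\]
Here $|\log R_z|\le2\omega$, $|\log R'_z|\le2\omega'$ and $\widetilde F\le\frac94F(\mathbf 1,\mathbf 1)$. Integrating gives $|\Theta|\le27\,\omega\omega'F(\mathbf 1,\mathbf 1)$, and \eqref{eq:second} follows.

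Since $D_iD_jf=D_iD_j\Theta$ and $D_iD_j$ is an orthogonal projection, \eqref{eq:psi} and \eqref{eq:second} give
\[
E_iE_j\big[(D_iD_jf)^2\big]\le E_iE_j\big[\Theta^2\big]\le C\Delta_i\Delta_jF(\mathbf 1,\mathbf 1).
\]
If $\Delta_i,\Delta_j\le1/48$, then $E_iE_jf\ge F(\mathbf 1,\mathbf 1)/16$ as above, and the required bound follows by averaging over the remaining coordinates. If instead $\Delta_i>1/48$, then
\[
\norm{D_iD_jf}^2\le\norm{D_jf}^2\le48^2\,\Delta_i\Delta_j\,\E f .
\]
The case $\Delta_j>1/48$ is symmetric.
\end{proof}

\end{appendices}

\end{document}
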